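# Softmax Doubles the Depth: Tight Separations from Elementwise Activations, with an Application to Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax differs from an elementwise activation only through its denominator. We show that this denominator is worth a whole additional layer, and that the gain repeats at every layer. For each $L$ we give an explicit function of $d$ uniform bits that a softmax network computes with $L$ hidden layers and $O(d)$ weights. A network with $2L-1$ hidden layers of smooth elementwise activations, whose pre-activations stay below $d^{c}$, needs size $d^{\Omega(\log d)}$ to predict this function noticeably better than a constant. The depth and the size bound are both tight. The same lower bound holds for softmax networks with logits below $c\log d$, which includes the regime of existing kernel analyses. We also give a two-layer separation for diffusion models with no restriction on weights or smoothness. The denoiser of a sequence of one-hot tokens is one softmax layer, while two-layer networks with elementwise activations, ReLU included, need superpolynomial width to approximate it.

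## 1 Introduction

Every attention head in a standard Transformer applies a softmax. Its denominator couples all the entries of a row, which makes it harder to compute and to analyze than an elementwise activation. It is natural to ask what a network gains in return.

Cao, Liang, Shi and Song [CLSS24] set out to explain the power of softmax. Up to scaling, they studied the two-layer network

$$F(W,x,a)=\frac{\langle a,\exp(W^\top x)\rangle}{\langle \mathbf 1_m,\exp(W^\top x)\rangle}.$$

They showed that gradient descent trains it with essentially the same width and number of steps as a ReLU or exponential network, and they applied this to score estimation. Their result puts softmax on a par with the other activations. It leaves open whether softmax is better:

> $(*)$ *How much does the denominator of softmax add to a network, and at what scale of logits does it start to matter?*

We answer $(*)$ for expressive power, at every depth. Table 1 summarizes the answer.

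**Table 1.** The first row counts the hidden layers needed to approximate the target of Theorem 4.1 at polynomial size. The second row gives the two-layer width needed for the denoiser of Theorem 6.1.

| | Elementwise activations | Softmax, logits $\le c\log d$ | Softmax, polylogarithmic logits |
|---|---|---|---|
| Layers | at least $2L$ (smooth, logits $\le d^c$) | at least $2L$ | at most $L$ |
| Width | $n^{\Omega(\log n/\log\log n)}$ (any weights) | not considered | $n(n+1)$ |

A softmax can place all its sensitivity on the few logits that turn out to be large. An elementwise neuron reads a combination of the previous layer, which has not yet identified those logits. If that combination is bounded, its sensitivity must be spread thinly over all the candidates. An elementwise network therefore needs one layer to find the winners and another to react to them. Our main work is to prove that no network, even one with quasi-polynomially large weights, can merge these two steps.

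We make three contributions.

- **Depth doubling.** $L$ softmax layers compute a function that requires exactly $2L$ smooth elementwise layers with bounded logits (Theorem 4.1).
- **The role of temperature.** This advantage disappears when the logits are below $c\log d$ (Corollary 4.2). With polynomially many samples, the logits in [CLSS24] are $O(\sqrt{\log d})$.
- **Diffusion.** A two-layer separation, valid for arbitrary weights and for ReLU, already appears in denoising independent tokens (Theorem 6.1).

These are results about representation. The lower bounds apply to every training algorithm, but we do not show that gradient descent finds the softmax networks.

## 2 Related Works

### 2.1 Depth Separation

Exponential separations are known between one and two hidden layers [ES16, SRV24], and between constant and growing depth [Tel16]. Safran [Saf26] separates all adjacent ReLU depths using a distribution supported at exponential radius. At polynomial scales, Vardi and Shamir [VS20] show that unrestricted separations beyond small depths would settle open problems about threshold circuits. Ren, Wang and Lee [RWL26] separate constant from logarithmic depth for regular networks, with a learning guarantee. These works compare different depths, while we compare different nonlinearities.

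### 2.2 Softmax and Other Activations

Common elementwise activations can simulate each other with little overhead [DS93, ZLZ24]. Softmax attention is known to outperform linear attention on particular tasks [DSZ23], and one attention layer can be much smaller than a fully connected network [SHT23]. Links between attention and constant-depth Boolean circuits are also well known [HAF22]. We know of no earlier tight separation between two nonlinearities in which the gap in depth grows with the depth.

### 2.3 Diffusion Model

The denoiser of a mixture of Gaussians with a common covariance is a softmax network; see [SCK23]. Guarantees for two-layer score networks were given for ReLU in [HRX24] and for softmax in [CLSS24]. Dogariu and Bruna [DB26] prove width lower bounds for two-layer score networks on other distributions. Our bound separates the two activations at equal depth.

**Roadmap.** Section 3 defines the models and the target. Section 4 states the main theorem, and Section 5 explains its proof. Section 6 treats diffusion, and Section 7 concludes. Full proofs are in the appendix.

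## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. Outside Section 6 and Appendix E, expectations are over uniform input bits. A NOR gate is true when all its inputs are false.

### 3.1 Model and Data

**Definition 3.1 (Softmax network).** A *head* applies softmax to a vector of affine functions of the previous layer, called its logits. A *layer* is a collection of heads. The output is an affine function of the last layer.

One layer with one head is the model of [CLSS24], with biases. The class for which we prove lower bounds is deliberately broad.

**Definition 3.2 (Smooth network).** Fix an integer $\kappa\ge1$. An *activation* is a smooth $\phi:\mathbb R\to\mathbb R$ with $|\phi(0)|\le1$ and $\|\phi^{(r)}\|_\infty\le(2r)^{\kappa r}$ for all $r\ge1$. A *smooth network* on $\{0,1\}^d$ of depth $\ell$, size $s$ and scale $B$ is built as follows.

- A *level-$j$ form* is a polynomial of degree at most $\kappa$ in the input bits and the neurons of layers $1,\dots,j$. The absolute values of its coefficients sum to at most $s$.
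- A neuron of layer $j$ is $\psi(\sum_r\alpha_r\phi_r(z_r))$. Here $\psi$ and the $\phi_r$ are activations, $\sum_r|\alpha_r|\le B$, and the *logits* $z_r$ are level-$(j-1)$ forms.
- There are at most $s$ logits, and each satisfies $\Pr[|z|>B]\le\exp(-\log^5d)$.
- The output is a level-$\ell$ form.

An ordinary neuron $\phi(z)$ is the case of a single term with $\psi$ the identity. By Cauchy's estimates, sigmoid, tanh, softplus, SiLU and GELU are activations for a suitable $\kappa$. Forms allow residual connections, gating, and any fixed number of linear attention layers, none of which counts toward the depth. A sigmoid attention layer counts as one layer.

Our target is a version of the Sipser function [Sip83, Hås86], with the biases used by Rossman, Servedio and Tan [RST15].

**Definition 3.3 (Target).** Let $w$ be a large integer and $N=2^w$.

- A gate of height 1 is the NOR of $w$ bits. It is true with probability $\rho_1=1/N$.
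- A gate of height $h\ge2$ is the NOR of $n_h$ gates of height $h-1$ on disjoint inputs. Here $n_h$ is the largest integer with $\rho_h:=(1-\rho_{h-1})^{n_h}\ge1/N$.
- $T_k$ is the sum of $N$ gates of height $k$ on disjoint inputs.

We write $b_\nu\in\{0,1\}$ for the value of a gate $\nu$. By induction, $1/N\le\rho_h\le1/(N-2)$ and $n_h\rho_{h-1}=\ln N+o(1)$. Thus $T_k$ has $d=N^{k+o(1)}$ inputs and $\operatorname{Var}(T_k)=1+o(1)$.

### 3.2 Moves and Flatness

Fix a gate of height at least 2, or the top sum of $T_k$. It has $n\ge N$ children. The bits below one child form a *block*. Partition the blocks into $w$ groups, each of size at least $\lfloor n/w\rfloor$. A move of *type* $a\in[w]$ selects a uniformly random block $i$ from group $a$ and changes it in one of two ways.

- A *null move* adds a uniformly random string to the block, modulo 2.
- A *planted move* overwrites the block with a uniformly random string conditioned on $b_i=1$.

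We use families $A$ of independent moves. Either all the moves are null, with any types, or all are planted, with distinct types. In both cases they commute. For $U\subseteq A$, let $x_U$ be the result of applying the moves in $U$ to $x$. Set

$$\Delta_Af(x)=\sum_{U\subseteq A}(-1)^{|A\setminus U|}f(x_U),\qquad \mathsf D_A(f)(x)=\mathbb E_{\text{moves}}\big[(\Delta_Af(x))^2\big].$$

We write $F\preceq a$ if $F\le a$ pointwise up to an error of negligible mean. Appendix A makes this precise.

**Definition 3.4 (Flatness).** A function $f$ is *$(\theta,J)$-flat* for a given kind of move if $\mathsf D_A(f)\preceq\theta^{|A|}$ for every partition and every family $A$ of that kind with $1\le|A|\le J$.

## 4 Main Results

**Theorem 4.1 (Main result).** For all integers $L,\kappa\ge1$ there is $c>0$ such that the following holds for $T=T_{2L}$ and all large $w$.

1. A softmax network with $L$ layers computes $T$ within $1/d$ on every input. It has $O(d)$ nonzero weights, each of magnitude $O(\log d)$. Each logit is $O(\log^6d)$ in absolute value with probability at least $1-\exp(-\log^5 d)$.
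2. Every smooth network $f$ of depth $2L-1$, size at most $d^{c\log d}$ and scale at most $d^c$ satisfies
$$\mathbb E[(f-T)^2]\ \ge\ \operatorname{Var}(T)-d^{-c}.$$
3. Sigmoid networks of polylogarithmic scale reach $\mathbb E[(f-T)^2]\le1/d$ with depth $2L$ and polynomial size. They also do so with depth $2L-1$ and size $d^{O(\log d)}$.

The proof is in Appendix D. A constant predictor has error $\operatorname{Var}(T)$, so Part 2 rules out even weak approximation. Part 3 shows that neither the depth nor the order of the exponent in Part 2 can be improved.

**Corollary 4.2.** After decreasing $c$, Part 2 also holds for networks that contain the following units, each counted as one layer:

- exponential neurons whose values are at most $d^{c\log d}$;
- softmax heads whose logits are at most $c\log d$ in absolute value.

These bounds need only hold with the probability required in Definition 3.2.

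*Proof.* A standard Gevrey cutoff gives, for a suitable $\kappa$, an activation $\phi_M$ equal to $e^z/M$ on $z\le\ln M$, uniformly in $M\ge1$. It also gives an activation $\psi$ equal to $1/y$ on $y\ge1$. Replace each exponential neuron by $M\phi_M(z)$ with $M=d^{c\log d}$. For a head with $m$ logits in $[-\ln M,\ln M]$, use

$$\operatorname{softmax}(z)_r=\frac{M^2}{m}\,\phi_M(z_r)\,\psi\Big(\frac{M^2}m\sum_{r'}\phi_M(z_{r'})\Big).$$

The result is a smooth network of the same depth, with degree at most $2\kappa$, size $d^{O(c\log d)}$ and scale $d^{O(c)}$. Its output is at most $e^{O(\log^2d)}$ everywhere. It differs from the original with probability $e^{-\Omega(\log^5d)}$, so the lower bound transfers. ∎

The advantage therefore needs both the denominator and logits of at least logarithmic size.

**Remark 4.3.** Without a bound on the scale, sigmoid layers simulate majority gates. Part 2 for any $L\ge2$ would then give a superpolynomial lower bound for depth-3 majority circuits, a long-standing open problem [VS20]. Also, a softmax is an exponential layer followed by a reciprocal layer and a product. No factor larger than two can therefore hold against unrestricted elementwise networks with products.

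## 5 Technical Overview

Fix $k\ge2$ and $\kappa$, and put $\gamma=20^{-k}/2$. In this section a network may read any number of uniform bits besides those below the gate under study. The first lemma says that bounded logits are insensitive to random changes, to high order.

**Lemma 5.1 (Bounded logits $\Rightarrow$ flat logits).** For every $0<\epsilon\le\gamma/100$ there is $c>0$ with the following property. Suppose that

- $w$ is large;
- a smooth network has depth at most $k$, size at most $N^{cw}$ and scale at most $N^c$.

Then all its logits are $(N^{-\gamma},\lfloor\epsilon w\rfloor)$-flat for null moves.

A direct bound on first differences loses the factor $s$ at each layer. A difference of order $J$ loses the same factor only once, which is harmless when $J$ is of order $w$. We interpolate between that high-order bound and the bound $|z|\le B$.

The second lemma says that a network that is too shallow cannot concentrate on the rare event $b_\nu=1$. Write $\mathbb E_\nu$ for the average over the bits below $\nu$, with all other bits fixed.

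**Lemma 5.2 (Induction).** For every $0\le\ell<k$ and $\eta>0$ there is $c>0$ with the following property. Suppose that

- $w$ is large and $\nu$ is a gate of height $\ell+1$;
- $f$ is the output of a smooth network of depth $\ell$, size at most $N^{cw}$ and scale at most $N^c$.

Then
$$\mathbb E_\nu[f^2\mid b_\nu=1]-N^\eta\,\mathbb E_\nu[f^2]\ \preceq\ N^{-cw}.$$

For comparison, $f=b_\nu$ would need a factor of about $N$ in place of $N^\eta$. The induction has three steps.

1. The logits cannot concentrate on the event that a given child of $\nu$ is true. They are therefore almost as flat for planted moves as for null moves.
2. It follows that the mean of $f^2$, given the number $y$ of true children, is close to a polynomial in $y$ of degree $\epsilon w$.
3. Such a polynomial cannot be much larger at $y=0$ than near the typical value $y\approx\ln N$.

### 5.1 Technical Novelty and Comparison to the Existing Literature

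Switching lemmas [Hås86, RST15] do not apply here, because a smooth neuron can read a normalized sum of all its inputs and need not become a small decision tree under restriction. Approximating the whole network by a low-degree polynomial, as in [RWL26], does not suffice either. The target $T_k$ itself has an $L^2$ approximation of polylogarithmic degree.

Several ingredients are borrowed. Combining low sensitivity with planting follows Rossman [Ros08]. Deducing low sensitivity from boundedness is in the spirit of Nisan and Szegedy [NS94] and of the Landau–Kolmogorov inequality. Passing to the count $y$ is the symmetrization of Minsky and Papert [MP69]. The chain rule we use is the divided-difference formula for functions of triangular matrices [Hig08].

The new element is the inductive statement of Lemma 5.2. It compares two second moments multiplicatively, so it survives amplification by large weights and advances exactly one height per layer.

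## 6 Extension on Diffusion

At depth one we can drop the restrictions on scale and smoothness, and the separation appears in a standard task.

### 6.1 Preliminary of Diffusion

Let $n$ be even. The data $x(0)\in\mathbb R^{n(n+1)}$ consists of $n$ independent uniform tokens from $\{0,1,\dots,n\}$, each encoded as a one-hot vector. The forward process with rate $g(t)$ gives $x(t)=\alpha_tx(0)+\sigma_t\xi$. Here $\xi$ is standard Gaussian, $\alpha_t^2=\exp(-\int_0^tg)$ and $\sigma_t^2=1-\alpha_t^2$.

Put $\beta=\alpha_t/\sigma_t$ and $x=x(t)/\sigma_t=\beta x(0)+\xi$. By Bayes' rule, the denoiser $F_*(x)=\mathbb E[x(0)\mid x]$ applies softmax to each token's block of $\beta x$. It is exactly one softmax layer with $n(n+1)$ logits. The score is $(\alpha_tF_*-x(t))/\sigma_t^2$.

We compare $F_*$ with two-layer networks
$$f(x)=Vx+\sum_{r=1}^ma_r\,\phi_r(\langle w_r,x\rangle).$$
The matrix $V$ and the vectors $a_r,w_r$ are arbitrary. Each $\phi_r$ is any measurable function of at most exponential growth, which allows ReLU, $\exp$ and biases.

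### 6.2 Main Result of Diffusion

**Theorem 6.1.** There is $c>0$ such that, for all large even $n$ and all $\beta$ with $2\ln n\le\beta^2\le2\ln n+1$, every such network of width $m\le n^{c\ln n/\ln\ln n}$ satisfies
$$\mathbb E\|f(x)-F_*(x)\|_2^2\ge\sqrt n .$$

The bound is $n^{-1/2}$ per token, but standard sampling guarantees depend on the total error. With weight $g(t)$, the integrated score matching loss equals $\int\mathbb E\|f-F_*\|_2^2\,\mathrm d(\beta^2)$. It is therefore at least $\sqrt n$ for any schedule covering these noise levels, even with a separate network at each time.

*Proof sketch.* Split the noise into two independent Gaussian parts and view a function of their sum as a matrix. After Hermite truncation, each neuron contributes small rank. The softmax matrix contains a multiple of an identity matrix of quasi-polynomial dimension. This adapts the two-party viewpoint of [MCPZ13, SRV24]. Appendix E gives the full proof.

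## 7 Conclusion

On the Sipser function, each softmax layer does the work of two smooth elementwise layers, provided its logits are large enough to select among the inputs. At the smaller logits used in kernel analyses, this gain disappears. In diffusion models, the denominator already gives a superpolynomial saving with a single hidden layer.

# Appendix

**Roadmap.** Appendix A fixes conventions and proves the basic tools. Appendices B and C prove Lemmas 5.1 and 5.2. Appendix D proves Theorem 4.1, and Appendix E proves Theorem 6.1. Appendix F lists open questions.

## A Definition and Basic Tools

Implicit constants may depend on $k$, $\kappa$ and the fixed parameters of each lemma. By enlarging the size and scale, we may take $B=N^c$ and $s=N^{cw}$ with $c\le1$. Then $w\le B\le s\le N^w$. From the tail condition we use only $\Pr[|z|>B]\le e^{-w^5}$, and this is its meaning for networks with additional input bits. Activations grow at most linearly, so every form is at most $e^{O(w^2)}$ at every input.

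We write $F\preceq a$ if $F\le a+E$ pointwise for some $E\ge0$ with
$$\mathbb E[E]\le\exp(-w^5+O(w^4)).$$
In particular, every logit satisfies $|z|\preceq B$.

We use the following operations on such bounds.

- We take weighted sums and products, using the bound $e^{O(w^2)}$ on each factor.
- We take square roots, using $\sqrt{a+E}\le\sqrt a+E/\sqrt a$. Every $a$ that occurs is at least $e^{-O(w^2)}$.
- We average over points whose law has density at most $N^w$. This covers $x_U$: null moves preserve the uniform law, and each planted move multiplies the density bound by at most $N$.

Each operation multiplies $\mathbb E[E]$ by at most $e^{O(w^3)}$. No derivation below nests more than $O(w)$ of them, so all errors stay within the allowance.

**Fact A.1 (Difference rules).** For a nonempty family $A$ of commuting moves and a smooth $\phi$,
$$\Delta_A(fg)(x)=\sum_{U\subseteq A}\Delta_Uf(x)\,\Delta_{A\setminus U}g(x_U),\tag{1}$$
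$$|\Delta_A(\phi\circ z)(x)|\le\sum_{\emptyset=A_0\subsetneq\dots\subsetneq A_r=A}\|\phi^{(r)}\|_\infty\prod_{t=1}^r\big|\Delta_{A_t\setminus A_{t-1}}z(x_{A_{t-1}})\big|.\tag{2}$$

*Proof.* For one move, (1) reads $f_1g_1-f_0g_0=f_0(g_1-g_0)+(f_1-f_0)g_1$. The general case follows by iteration.

Apply (1) repeatedly to $z^q$ and collect the factors that receive no move. This writes $\Delta_A(z^q)$ as a sum over the chains in (2). The coefficient of a chain is the complete homogeneous symmetric polynomial of degree $q-r$ in $z(x_{A_0}),\dots,z(x_{A_r})$. That is the divided difference of $t^q$ at these points.

By linearity and polynomial approximation in $C^{|A|}$ on a compact interval, the same identity holds for $\phi$. A divided difference of order $r$ is at most $\|\phi^{(r)}\|_\infty$ in absolute value. ∎

Square (1), use Cauchy–Schwarz, and average over the moves in $A\setminus U$ before those in $U$. This gives the following rule. If $\mathsf D_U(f)\preceq M^2\theta^{|U|}$ and $\mathsf D_U(g)\preceq M^2\theta^{|U|}$ for all $U\subseteq A$, including $U=\emptyset$, then
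$$\mathsf D_A(fg)\preceq4^{|A|}M^4\theta^{|A|}.\tag{3}$$

**Lemma A.2 (Monomials).** There is $C=C(\kappa)$ with the following property, for either kind of move. Suppose that

- $\theta\ge N^{-1/2}$ and $J\le w$;
- all logits of layers $1,\dots,j$ are $(\theta,J)$-flat.

Then every product of at most $2\kappa$ input bits and neurons of these layers is $(B^C\theta,J)$-flat.

*Proof.* For an input bit, $\Delta_A$ vanishes unless every move selects its block. Hence $\mathsf D_A\le(8w/N)^{|A|}\le\theta^{|A|}$.

Let $z$ be $(\theta,J)$-flat and let $\phi$ be an activation. The sum in (2) has at most $|A|^{|A|}$ chains. For each chain, average the squared product over the moves of $A_r\setminus A_{r-1}$ first, then over those of $A_{r-1}\setminus A_{r-2}$, and so on. The result is $\preceq\theta^{|A|}$. So $\phi(z)$ is $((2w)^{2\kappa+2}\theta,J)$-flat.

A linear combination with $\sum_r|\alpha_r|\le B$ multiplies the flatness parameter by at most $B^2$. Applying the previous paragraph again to $\psi$ shows that every neuron is $(B^{O(1)}\theta,J)$-flat. Its absolute value is $\preceq B^{O(1)}$. Now apply (3) at most $2\kappa$ times. ∎

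For a fixed type, let $Pf(x)$ be the mean of $f$ after one null move from $x$, and let $G=P-I$. Then $G^Jf$ is the mean of $\Delta_Af$ over $J$ independent null moves of that type. In particular, $(G^Jf)^2\le\mathsf D_A(f)$.

**Fact A.3 (Interpolation).** Let $m,J\ge2$ be integers with $m\le N$ and $J\le w$. Let $f$ take values in a Euclidean space. If $\|f\|\preceq a$ and $\|G^Jf\|\preceq a'$, then
$$\|Gf\|\preceq2^Ja/m+(6m)^Ja'.$$

*Proof.* Near $X=1$ we have $1-X=\sum_{r\ge1}c_r(1-X^m)^r$, where $c_r=\big|\binom{1/m}{r}\big|\le1/m$. Let $u(X)$ be the sum of the terms with $r<J$. Its coefficients have absolute sum at most $2^J/m$, and
$$1-X=u(X)+q(X)(1-X)^J$$
for a polynomial $q$ of degree at most $mJ-J$.

Multiplying $1-X-u(X)$ by the power series of $(1-X)^{-J}$ shows that the coefficients of $q$ have absolute sum at most $(2+2^J/m)\binom{mJ}J\le(6m)^J$. Substitute $X=P$. Every power of $P$ is an averaging operator that preserves the uniform law, so the claim follows. ∎

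## B Flatness of the Logits

*Proof of Lemma 5.1.* Put $J=\lfloor\epsilon w\rfloor$, $\theta_0=N^{-1/2}$ and $\theta_\ell=\theta_{\ell-1}^{1/20}$, so that $\theta_k=N^{-\gamma}$. We show by induction on $\ell$ that the logits of layers $1,\dots,\ell$ are $(\theta_\ell,J)$-flat.

Let $z$ be a logit of layer $\ell$ and set $\theta=\theta_{\ell-1}^{1/2}\le N^{-\gamma}$. Since $2^J\le N^{\gamma/100}$, a small enough $c$ ensures
$$B^C\theta_{\ell-1}\le\theta,\qquad s\le\theta^{-J/16},\qquad6\cdot2^JB^2\le\theta^{-1/40}.\tag{4}$$
By Lemma A.2, the monomials of $z$ are $(\theta,J)$-flat. Together with $|z|\preceq B\le s$, this gives
$$\mathsf D_A(z)\preceq s^2\theta^{|A|}\qquad(0\le|A|\le J).\tag{5}$$

It remains to remove the factor $s^2$. Put $a_0=B^2$ and $a_j=\theta^{j/10}$ for $j\ge1$. We prove $\mathsf D_A(z)\preceq a_{|A|}$ by induction on $j=|A|\le J$. The case $j=0$ is the scale bound.

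For $j\ge1$, split $A$ into a family $A'$ and one further move, whose operator is $G$. View $v=\Delta_{A'}z$ as a function of $x$ with values in the $L^2$ space of the moves in $A'$. Then $\|v\|^2\preceq a_{j-1}$, and expanding the square gives
$$\mathsf D_A(z)=G\|v\|^2-2\langle v,Gv\rangle.\tag{6}$$

For a fixed outcome of $A'$, the function $v$ is a signed sum of $2^{j-1}$ translates of $z$. Translations commute with null moves and preserve the uniform law. So $v$ satisfies (5) with $2^{j-1}s$ in place of $s$. Applying (3) to $v\cdot v$ and averaging over $A'$, we get
$$\big|G^J\|v\|^2\big|\preceq8^Js^2\theta^{J/2},\qquad\|G^Jv\|\preceq8^Js^2\theta^{J/2}.$$

Take $m=\lceil\theta^{-1/8}\rceil$. By (4),
$$(6m)^J8^Js^2\theta^{J/2}\le(96\,\theta^{1/4})^J\le\theta^{J/5}.$$
Therefore
$$\mathsf D_A(z)\preceq3\cdot2^J\theta^{1/8}a_{j-1}+3B\,\theta^{J/5}\le a_j.$$
The first step applies Fact A.3 to both terms of (6), and the second uses (4). Since $\theta^{1/10}=\theta_\ell$, the induction is complete. ∎

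## C Induction

*Proof of Lemma 5.2.* For $\ell=0$, fix the bits outside $\nu$. Then $f$ is a polynomial of degree at most $\kappa$ in $w$ bits. Cauchy–Schwarz on its Fourier expansion gives $f(0)^2\le(w+1)^\kappa\,\mathbb E_\nu[f^2]$, which suffices.

Now let $\ell\ge1$. We choose constants in the following order.

- Let $c'$ be the constant of the lemma for depth $\ell-1$ and exponent $\gamma/2$.
- Choose $\epsilon\le\min\{\gamma/100,c'/2\}$ so small that $p=\lfloor\epsilon w\rfloor$ satisfies $5w\,8^p\binom{2w}p\le N^\eta$ for large $w$.
- Choose $c\le\min\{c'/2,\gamma\epsilon/50\}$ so small that Lemma 5.1 applies and $B^C\le N^{-\gamma/12}$.

All moves below act on the children of $\nu$, which have height $\ell$.

### C.1 Induction Part 1. From Null Moves to Planted Moves

Let $z$ be a logit, and let $A$ consist of $j\le p$ moves of distinct types, with $j\ge1$. Fix the selected blocks, and regard the strings $x'_1,\dots,x'_j$ written into them as additional input bits.

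Take $2^j$ copies of the first $\ell-1$ layers, one for each $x_U$. When $x$ and the $x'_a$ are uniform, every $x_U$ is uniform, so each copied logit has its original law. Hence $\Delta_Az$ is the output of a smooth network of depth $\ell-1$, size $2^js\le N^{c'w}$ and scale $B$.

By the inductive hypothesis, we may replace the planted average of $(\Delta_Az)^2$ over one string $x'_a$ by the uniform average. This costs a factor $N^{\gamma/2}$ and an additive term $N^{-c'w}$. The hypothesis holds with all other bits fixed, so we may do this for $a=1,\dots,j$ in turn.

For distinct blocks, overwriting with uniform strings has the same law as applying null moves. Averaging over the selected blocks and using Lemma 5.1 gives, for planted moves,
$$\mathsf D_A(z)\preceq N^{\gamma j/2}\big(N^{-\gamma j}+jN^{-c'w}\big)\le N^{-\gamma j/3}.$$
Thus all logits are $(N^{-\gamma/3},p)$-flat for planted moves.

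### C.2 Induction Part 2. Symmetrization

The polynomial $f^2$ has degree at most $2\kappa$, and its coefficients have absolute sum at most $s^2$. By Lemma A.2, its monomials are $(N^{-\gamma/4},p)$-flat for planted moves. For a family $A$ of $p$ planted moves, it follows that
$$\mathbb E_{\text{moves}}|\Delta_A(f^2)|\preceq s^2N^{-\gamma p/8}.\tag{7}$$
Average (7) over a uniformly random relabeling of the blocks in the partition. The selected blocks are then a uniformly random tuple of $p$ distinct children.

Let $Y$ be the number of true children of $\nu$. It is binomial with parameters $n$ and $\rho=\rho_\ell$, and $n\rho=\ln N+o(1)$. Put
$$\pi_y=\Pr[Y=y],\qquad g(y)=\mathbb E_\nu[f^2\mid Y=y]\ge0.$$
We must bound $g(0)$. Let $\mu\le w$ be a mode of $Y$. For $0\le y\le\mu$ we have $\pi_y\ge\pi_0\ge1/N$.

Condition on $Y(x)=y$ and on all the selected children being false in $x$. This event has probability at least $1/(2N)$. Under it, the true children of $x_U$ form a uniformly random set of size $y+|U|$. Given that set, the blocks are independent, each uniform subject to its truth value. So the conditional mean of $f(x_U)^2$ is $g(y+|U|)$.

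Writing $\partial g(y)=g(y+1)-g(y)$, we obtain from (7) that
$$|\partial^pg(y)|\preceq2Ns^2N^{-\gamma p/8}\qquad(0\le y\le\mu).\tag{8}$$

### C.3 Induction Part 3. Extrapolation

Start from $g(0)=g(\mu)-\sum_{y<\mu}\partial g(y)$ and expand each difference about $\mu$ in the same way. After $p$ rounds,
$$g(0)=\sum_{j<p}(-1)^j\binom{\mu+j-1}j\partial^jg(\mu)+(-1)^p\sum_{y<\mu}\binom{y+p-1}{p-1}\partial^pg(y).\tag{9}$$
In each of the two sums, the binomial coefficients add up to at most $\binom{2w}p$.

Markov's inequality gives $\Pr[Y\le2w]\ge1/2$, so $\pi_\mu\ge1/(5w)$. For $y<2w$,
$$\frac{\pi_{y+1}}{\pi_y}=\frac{(n-y)\rho}{(y+1)(1-\rho)}\ge\frac14.$$
Since $g\ge0$, we have $g(y)\le\mathbb E_\nu[f^2]/\pi_y$. Hence $|\partial^jg(\mu)|\le5w\,8^p\,\mathbb E_\nu[f^2]$ for $j<p$.

By the choice of $\epsilon$, the first sum in (9) is at most $N^\eta\,\mathbb E_\nu[f^2]$. By (8) and $\binom{2w}p\le N^2$, the second is $\preceq2N^3s^2N^{-\gamma p/8}$. This is at most $N^{-cw}$ because $c\le\gamma\epsilon/50$. ∎

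## D Proof of the Main Result

### D.1 Lower Bound

*Proof of Theorem 4.1, Part 2.* Put $k=2L$. Since $d=N^{k+o(1)}$, it suffices to treat size $N^{cw}$ and scale $N^c$ for a small $c$. We have $\mathbb E[T^2]=2+o(1)$, so the claim is immediate if $\|f\|_2>3$. Assume $\|f\|_2\le3$.

Consider moves on the $N$ children of the top sum, and let $J=\lfloor\gamma w/100\rfloor$. By Lemmas 5.1 and A.2, the monomials of $f$ are $(N^{-\gamma/2},J)$-flat for null moves. Thus $\|G^Jf\|_2^2\le2s^2N^{-\gamma J/2}$.

For small $c$ we have $s\le N^{\gamma J/8}$. The operator $G$ is self-adjoint, so Hölder's inequality on its spectrum gives
$$\|Gf\|_2\le\|f\|_2^{1-1/J}\|G^Jf\|_2^{1/J}\le6N^{-\gamma/8}.$$
For one null move, it follows that $\mathbb E[(\Delta f)^2]=-2\,\mathbb E[f\,Gf]\le36N^{-\gamma/8}$.

As in Appendix C.1, $\Delta f$ is the output of a smooth network of depth $k-1$ and size $2s$ once the selected block is fixed. The children have height $k$. Lemma 5.2 with $\eta=\gamma/16$ therefore gives $\mathbb E[(\Delta f)^2]\le37N^{-\gamma/16}$ for one planted move.

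After a random relabeling, the planted child is uniform. So
$$\operatorname{Cov}(f,T)=\rho_k\sum_{i=1}^N\big(\mathbb E[f\mid b_i=1]-\mathbb E[f]\big)=N\rho_k\,\mathbb E_{\text{planted}}[\Delta f]\le13N^{-\gamma/32}.$$
Finally, $\mathbb E[(f-T)^2]\ge\operatorname{Var}(f-T)\ge\operatorname{Var}(T)-2\operatorname{Cov}(f,T)$. ∎

### D.2 Upper Bounds

*Proof of Part 1.* Suppose the previous layer provides values $\tilde b_j$ within $d^{-3}$ of all gates of height $2\ell-2$. Gates of height 0 are the input bits. For a gate $\nu$ of height $2\ell$, use one head with $z_0=0$ and one further logit for each child $i$:
$$z_i=\beta\Big(1-2\sum_{j\text{ child of }i}\tilde b_j\Big),\qquad\beta=8\ln d.\tag{10}$$
Then $z_i\ge\beta/2$ if $b_i=1$, and $z_i\le-\beta/2$ otherwise.

Coordinate 0 of the head is $1/(1+\sum_ie^{z_i})$. It lies within $de^{-\beta/2}=d^{-3}$ of $b_\nu$. So one layer evaluates two heights. After $L$ layers, sum the $N$ top values.

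The formula has $O(d)$ wires, so there are $O(d)$ nonzero weights. The number of true children of a gate is binomial with mean at most $w$. It exceeds $\log^5d$ with probability at most $\exp(-\log^5d)$, which gives the bound on the logits. ∎

*Proof of Part 3.* The sigmoid of (10) is within $d^{-3}$ of $b_i$. This evaluates one height per layer and gives the network of depth $2L$.

To save a layer, let $Y$ count the true children of a top gate, and truncate inclusion–exclusion at order $t$:
$$\Big|\mathbf 1[Y=0]-\sum_{j\le t}(-1)^j\binom Yj\Big|\le2^Y\,\mathbf 1[Y>t].$$
The right side has second moment at most $2^{-t}\,\mathbb E[8^Y]\le2^{-t}e^{7w}$. For a suitable $t=O(w)$, the total $L^2$ error over the $N$ top gates is at most $d^{-2}$.

Each $\binom Yj$ is a sum of products of $j$ children. Such a product is a single NOR of gates of height $2L-2$. There are $d^{O(\log d)}$ products in all. Compute each by one sigmoid in layer $2L-1$, as in (10) but with $\beta$ a large multiple of $\log^2d$. Their errors sum to at most $d^{-2}$, and the scale remains polylogarithmic. ∎

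## E Diffusion

*Proof of Theorem 6.1.* We show that each of the $n$ positions contributes at least $n^{-1/2}$ to the error. Below, $c_1,c_2,c_3$ are positive absolute constants.

**Reduction to one coordinate.** Fix a position and condition on its token, which we relabel as 0. Condition also on all other positions and on the noise coordinate $\xi_0$ at this position. With probability at least $c_1/\beta$ we have $|\xi_0|\le1/\beta$, and we assume this from now on.

Put $a=\beta+\xi_0$, so that $|\beta a-\beta^2|\le1$. Coordinate 0 of the denoiser is
$$F(\xi_1,\dots,\xi_n)=\frac1{1+\sum_{i=1}^ne^{\beta(\xi_i-a)}}=\int_0^\infty e^{-u}\prod_{i=1}^n\psi_u(\xi_i)\,\mathrm du,$$
where $\psi_u(v)=\exp(-ue^{\beta(v-a)})$. The corresponding coordinate $f_0$ of the network is a sum of $m+1$ square-integrable ridge functions of $(\xi_1,\dots,\xi_n)$. It suffices to prove $\|F-f_0\|_2^2\ge n^{-1/4}/3$ under the standard Gaussian law.

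**A matrix of correlations.** Let $y,y'$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $I=(\beta/\sqrt2,\infty)$ and $\tau=\Pr[y_1\in I]\ge c_2/\sqrt{n\ln n}$. Let $q$ be the largest even integer at most $\ln n/(12\ln\ln n)$.

For each of the $R=\binom{n/2}q$ sets $S\subseteq[n/2]$ of size $q$, define
$$\chi_S(y)=\prod_{i\in S}\frac{\mathbf 1_I(y_{2i-1})-\mathbf 1_I(y_{2i})}{\sqrt{2\tau(1-\tau)}}.$$
These functions are orthonormal. For a function $h$, define the $R\times R$ matrix
$$M(h)_{S,S'}=\mathbb E\big[h\big((y+y')/\sqrt2\big)\chi_S(y)\chi_{S'}(y')\big].$$
Bessel's inequality gives $\|M(h)\|_F\le\|h\|_2$.

**The softmax matrix.** Suppose $i$ lies in exactly one of $S$ and $S'$. Swapping coordinates $2i-1$ and $2i$ in both $y$ and $y'$ preserves $F$ and changes the sign of $\chi_S(y)\chi_{S'}(y')$. So $M(F)$ is diagonal.

Let $K_{11},K_{10},K_{00}$ be the conditional means of $\psi_u((y_1+y_1')/\sqrt2)$ given that both, exactly one, or neither of $y_1,y_1'$ lie in $I$. By independence across pairs, every diagonal entry equals
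$$\lambda=\int_0^\infty e^{-u}\,(\mathbb E\psi_u)^{n-2q}\,\big[\tau(1-\tau)(K_{11}K_{00}-K_{10}^2)\big]^q\,\mathrm du.$$
The integrand is nonnegative because $q$ is even. For $u\in[1,2]$ we have three estimates.

- $\mathbb E\psi_u\ge1-ue^{\beta^2/2-\beta a}\ge1-2e/n$.
- $K_{00}\le1$ and $K_{11}\le\exp(-1/e)<0.7$. For the latter, the argument of $\psi_u$ exceeds $\beta$ when both variables lie in $I$.
- $K_{10}=1-o(1)$. When exactly one variable lies in $I$, the argument is $\beta/2+O(1)$ in probability, so $\psi_u$ tends to 1.

Hence $\lambda\ge c_3(\tau/10)^q$. Using $R\ge(n/2q)^q$, we get for large $n$
$$R\lambda^2\ge c_3^2\Big(\frac{n\tau^2}{200q}\Big)^q\ge(\ln n)^{-3q}\ge n^{-1/4}.$$

**The network matrix.** Let $h$ be the orthogonal projection of $f_0$ onto polynomials of degree at most $n$. By rotation invariance, a ridge function projects to a ridge polynomial in the same direction.

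A polynomial of degree at most $n$ in $\langle v,y\rangle+\langle v,y'\rangle$ is a sum of $n+1$ products of a function of $y$ and a function of $y'$. Therefore $\operatorname{rank}M(h)\le(m+1)(n+1)$, which is at most $R/2$ for small $c$.

On the kernel of $M(h)$, the matrix $M(F)-M(h)$ acts as multiplication by $\lambda$. So
$$\|F-h\|_2^2\ge\|M(F)-M(h)\|_F^2\ge R\lambda^2/2\ge n^{-1/4}/2.$$

Since $\|\nabla F\|\le\beta$, the Hermite components of $F$ above degree $n$ have total squared norm at most $\beta^2/n$. Thus
$$\|F-f_0\|_2^2\ge\|F-h\|_2^2-\beta^2/n\ge n^{-1/4}/3.\qquad∎$$

## F Discussion

### F.1 Lower Bounds for Softmax with Large Logits

We have shown that $L$ softmax layers suffice for $T_{2L}$, but not that they are necessary. A head with large logits acts like a gate of unbounded fan-in, and Lemma A.2 does not cover it. Extending that lemma appears to require a switching lemma for flat functions.

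### F.2 Feature Learning

By Corollary 4.2, a training procedure can obtain the saving of Theorem 4.1 only with logits of at least logarithmic size. Whether gradient descent reaches such solutions from a small initialization remains open.
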